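\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\oy{\bar y}
\def\tto{\rightrightarrows}
\def\gph{\operatorname{gph}}
\def\la{\langle}
\def\ra{\rangle}

\title{Relative Lipschitzian Stability in Radicals\\ and Sobolev Regularity of Semialgebraic Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} The Lipschitz-like property relative to a constraint set is designed for parameters on the boundary of feasibility, yet it often fails there. We determine what replaces it for semialgebraic mappings between Euclidean spaces, with no convexity imposed on the constraint set. We prove that every continuous single-valued semialgebraic mapping on a compact set is a Lipschitz function of odd roots of finitely many polynomials. For multifunctions with closed semialgebraic graphs, the corresponding local property is equivalent to inner semicontinuity together with an isotropy condition on limiting normals. It is also equivalent to localized absolute continuity along all smooth paths in the constraint set. Isotropy is automatic for inner semicontinuous mappings with convex values or with finite values. Finally, composition with a single-valued $\alpha$-H\"older semialgebraic mapping on a compact set, $0<\alpha<1$, takes sufficiently smooth mappings into $W^{1,p}$ whenever $1\le p<1/(1-\alpha)$. This range of $p$ cannot be enlarged in general.

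\section{Introduction}\label{sec:intro}

Stability of a parametric optimization or equilibrium problem is usually expressed by the {\it Lipschitz-like property} of its solution mapping; see \cite{Mor,RW}. That property forces the reference parameter into the interior of the domain. To reach the boundary, Meng, Li, Yao and Yang \cite{MLYY} and Mordukhovich, Wu and Yang \cite{MWY1,MWY} studied it {\it relative to a constraint set} $\Omega$. The paper \cite{MWY}, our starting point, characterizes the relative property for closed convex $\Omega$ by conic contingent coderivatives and supplies chain and sum rules for them. It names nonconvex constraint sets and applications to optimization among its next goals. Criteria for a class of nonconvex sets have since been given by Shi and Chao \cite{SC}.

These criteria give no estimate for the mappings that violate them, and on the boundary very simple mappings do. For instance, $S(x)=\{y\in\R\mid y^2\le x\}$ is not Lipschitz-like relative to $[0,\infty)$ around the origin. Near the origin it is, however, Lipschitzian as a function of $x^{1/3}$. We ask when Lipschitzian stability can be restored in this way, by measuring the parameter through a {\it radical mapping}
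\begin{equation}\label{rad}
\Phi(x)=\big(P_1(x)^{1/q},\ldots,P_l(x)^{1/q}\big),\qquad P_j\ \mbox{real polynomials},\quad q\ \mbox{odd}.
\end{equation}
We answer this question for semialgebraic data in finite dimensions. The main results are as follows.

{\bf(a)} Every continuous semialgebraic mapping $f$ on a compact set $\Omega\subset\R^n$ satisfies
$$
\|f(x')-f(x)\|\le\kappa\|\Phi(x')-\Phi(x)\|\;\mbox{ for all }\;x,x'\in\Omega
$$
with some $\kappa\ge0$ and some radical mapping $\Phi$ (Theorem~\ref{single}). Although $f$ need not be expressible in radicals, it is thus a Lipschitz function of unnested radicals.

{\bf(b)} A multifunction with closed semialgebraic graph over a closed semialgebraic set $\Omega$ is {\it Lipschitz-like in radicals} around a point if and only if it is inner semicontinuous and {\it isotropic} around that point. This is also equivalent to localized absolute continuity along all smooth paths in $\Omega$ near the point, and to the same property with speed in $L^p$ for some $p>1$ (Theorem~\ref{main}). For mappings with convex values or with finite values, inner semicontinuity alone is necessary and sufficient.

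{\bf(c)} If $f$ in (a) is $\alpha$-H\"older with $0<\alpha<1$, and if $1\le p<1/(1-\alpha)$, then for some $k$ the operator $x(\cdot)\mapsto f\circ x$ acts from $C^k$ to $W^{1,p}$ and is H\"older continuous on bounded sets (Theorem~\ref{sobolev}).

The classical general estimate for continuous semialgebraic mappings is the H\"older one, given by the \L ojasiewicz inequality. It follows from (a), but by itself it does not bound the length of the image of a smooth path. Generic continuity and regularity of tame multifunctions are studied in \cite{DP,Ioffe}; such results exclude the singular parameters that concern us here. Closest in variational analysis is the theorem of Daniilidis and Drusvyatskiy \cite{DD}, which extends Kurdyka's inequality \cite{Kur98} and makes the coderivative of a tame multifunction of {\it one} real parameter bounded by a reparametrization. In (a) and (b) the number of parameters is arbitrary and the change of variables has the form \eqref{rad}. It is this form that allows us to treat smooth paths, which may oscillate infinitely often.

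Regularity along smooth paths has been studied for roots of {\it monic} polynomials. Bronshtein \cite{Bro} proved Lipschitz continuity in the hyperbolic case, and Ghisi and Gobbino \cite{GG} settled the case of radicals. Parusi\'nski and Rainer proved absolute continuity of roots in general \cite{PR16}, using formulas in radicals on a resolution of singularities. They then found the optimal Sobolev exponent \cite{PR18}, extended the theory to lifts over invariants of group representations \cite{PR21}, and proved continuous dependence on the coefficients \cite{PR24}. A continuous semialgebraic function, such as $x_1^3/(x_1^2+x_2^2)$, need not satisfy any monic equation with polynomial coefficients. Result (c) covers all such functions and contains the optimal exponent of \cite{PR18}, though not the optimal smoothness assumption found there. Of the results just listed we use only \cite{GG}. To the best of our knowledge, (a)--(c) are new.

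Section~\ref{sec:pre} defines the new stability notion and lists the tools. Section~\ref{sec:single} proves (a). Section~\ref{sec:multi} proves (b) and applies it to convex constraint systems and sweeping processes. Section~\ref{sec:sob} proves (c), and Section~\ref{sec:conc} discusses the limits of the results.

\section{Radical Mappings and Preliminaries}\label{sec:pre}

All spaces are Euclidean, $\B$ is the closed unit ball, and $d(y;A)$ is the distance from $y$ to $A$, with $d(y;\emptyset)=\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line. For $S\colon\R^n\tto\R^m$ and $\Omega\subset\R^n$, put $\gph S|_\Omega:=\{(x,y)\mid x\in\Omega,\ y\in S(x)\}$. The {\it regular normal cone} $\widehat N(y;A)$ consists of all $y^*$ with $\la y^*,y'-y\ra\le o(\|y'-y\|)$ for $y'\in A$. Odd roots are the real ones, and $q$ in \eqref{rad} is the {\it order} of $\Phi$.

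\begin{definition}\label{def:rad}
A mapping $S\colon\R^n\tto\R^m$ is {\sc Lipschitz-like in radicals relative to} $\Omega$ around $(\ox,\oy)\in\gph S|_\Omega$ if there are a radical mapping $\Phi$, a number $\kappa\ge0$, and neighborhoods $V$ of $\ox$ and $W$ of $\oy$ with
$$
S(x')\cap W\subset S(x)+\kappa\|\Phi(x')-\Phi(x)\|\B\;\mbox{ for all }\;x,x'\in\Omega\cap V.
$$
\end{definition}

Restricting the order to $q=1$ gives exactly the relative Lipschitz-like property of \cite[Definition~2.1]{MWY}. Finitely many radical mappings $\Phi_i$ of orders $q_i$ can always be {\it merged}. Let $q\ge3$ be an odd common multiple of the $q_i$, and form $\Phi$ of order $q$ from all their polynomials and the coordinate functions. Since $t^{1/q_i}$ and $t$ are integer powers of $t^{1/q}$, on every bounded set we have
\begin{equation}\label{merge}
\|a-b\|+\sum_i\|\Phi_i(a)-\Phi_i(b)\|\le C\|\Phi(a)-\Phi(b)\|.
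\end{equation}

A set is {\it semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities, and a mapping is semialgebraic if its graph is. We use the following facts; those without a separate reference are in \cite{BCR,vdD}.

{\bf(F1)} A first-order formula over the ordered field $\R$ with coefficients in a subfield $\Bbbk$ is equivalent to a quantifier-free formula with coefficients in $\Bbbk$. A semialgebraic multifunction with nonempty values has a semialgebraic selection.

{\bf(F2)} For each $r$, semialgebraic sets and mappings admit cylindrical decompositions into finitely many $C^r$ cells on which the mappings are $C^r$. The closure and the Zariski closure of a nonempty semialgebraic set $A$ have dimension $\dim A$, and $\dim(\operatorname{cl}A\setminus A)<\dim A$. In a semialgebraic family of subsets of $\R$, the number of connected components is bounded.

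{\bf(F3)} (\L ojasiewicz inequalities.) Let $\varphi,\psi$ be continuous semialgebraic functions on a closed set $A$. If $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|^L\le H|\psi|$ on $A$ for some $L\in\N$ and some positive polynomial $H$. If $A$ is compact and $h$ is continuous and semialgebraic on $\{\psi\ne0\}$, then $|h|\le C|\psi|^{-L}$ there for some $L$.

{\bf(F4)} A continuous semialgebraic mapping on a closed subset of $\R^n$ has a continuous semialgebraic extension to $\R^n$. A nonempty compact semialgebraic set is a semialgebraic retract of one of its neighborhoods.

{\bf(F5)} (\cite{Kur92,KP}.) A bounded semialgebraic set is a finite union of semialgebraic $C^1$ submanifolds, in each of which any two points $a,b$ are joined by an arc of length at most $C\|a-b\|$.

{\bf(F6)} (Curve selection, and Puiseux's theorem with a parameter \cite{Paw}.) If $A$ is semialgebraic and $x_0\in\operatorname{cl}A$, there is an analytic path $x\colon[0,1]\to\R^n$ with $x(0)=x_0$ and $x(t)\in A$ for $t>0$. If $\zeta$ is a bounded semialgebraic mapping on $J_0\times(0,1)$, where $J_0$ is an open interval, then there are a nondegenerate compact interval $J\subset J_0$, $\nu\in\N$, and $r_0>0$ such that $\zeta(s,r^\nu)$ extends analytically from $J\times(0,r_0]$ to a neighborhood of $J\times[0,r_0]$.

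We also need the following consequence of \cite[Theorem~2.2]{GG}.

\begin{proposition}[Ghisi and Gobbino]\label{GG}
Let $q\ge3$ be odd, let $1\le p<q/(q-1)$, and let $\varphi\in C^q[0,1]$ be real-valued. Then $\varphi^{1/q}$ is absolutely continuous, and $\|(\varphi^{1/q})'\|_{L^p}\le C(p,q)\|\varphi\|_{C^q}^{1/q}$.
\end{proposition}

\section{Lipschitzian Estimates in Radicals for Single-Valued Mappings}\label{sec:single}

The proof of (a) rests on two lemmas. The first says that the {\it relative} change of any semialgebraic function, continuous or not, is controlled linearly by the relative changes of finitely many polynomials. Its induction on the degree, with expansions at roots of polynomials of lower degree, follows a pattern that goes back to Cohen \cite{Cohen}.

\begin{lemma}\label{relative}
Let $f\colon\R^n\to\R$ be semialgebraic. There are nonzero polynomials $P_1,\ldots,P_r$ and $C\ge1$ such that, for all $a,b\in\R^n$ and $\delta\in[0,1/C]$,
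$$
|P_j(b)-P_j(a)|\le\delta|P_j(a)|\ \ (j=1,\ldots,r)\quad\Longrightarrow\quad|f(b)-f(a)|\le C\delta|f(a)|.
$$
\end{lemma}
\begin{proof}
Let $\Bbbk\subset\R$ be a countable field over which $f$ is defined, and enumerate the nonzero polynomials over $\Bbbk$ as $P_1,P_2,\ldots$. If the lemma fails, there are $a_i,b_i\in\R^n$ and $\delta_i\in[0,1/i]$ with
\begin{equation}\label{bad}
|P_j(b_i)-P_j(a_i)|\le\delta_i|P_j(a_i)|\ \ (j\le i),\qquad|f(b_i)-f(a_i)|>i\delta_i|f(a_i)|.
\end{equation}
Pass to a diagonal subsequence along which the sign of each $P_j(a_i)$ is eventually constant. By \eqref{bad}, $P_j(b_i)$ eventually has the same sign. Hence (F1) gives a transfer principle:

\smallskip
{\bf(T)} A first-order property of $x$ with coefficients in $\Bbbk$ either holds at both $a_i$ and $b_i$ for all large $i$, or fails at both for all large $i$.
\smallskip

Let $\mathcal K$ be the set of semialgebraic functions $\R^n\to\R$ defined over $\Bbbk$, two of them being identified if they agree at $a_i$ for large $i$. By (T), $\mathcal K$ is an ordered field, and its identities and inequalities hold eventually at both $a_i$ and $b_i$. Let $\mathcal F$ be the subfield generated by the polynomials. Every $h\in\mathcal K$ is algebraic over $\mathcal F$. Indeed, for each $x$ some polynomial in a quantifier-free description of the graph of $h$ is nonconstant in the last variable and vanishes at $(x,h(x))$, since otherwise the graph would contain a vertical segment. By (T), one polynomial serves for all $x=a_i$ with $i$ large.

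Call $h\in\mathcal K$ {\it stable} if $h(b_i)-h(a_i)=O(\delta_i|h(a_i)|)$. Polynomials are stable, and so are products and quotients of stable elements. Thus all elements of $\mathcal F$ are stable. We show that all elements of $\mathcal K$ are stable, which contradicts \eqref{bad}.

{\it Step 1: $h(b_i)/h(a_i)\to1$ for every nonzero $h\in\mathcal K$.} Take a nontrivial relation $\sum_{j=0}^dc_jh^j=0$ over $\mathcal F$, and let $c_jh^j$ be a term of largest absolute value. For some $j'\ne j$, the quotient $w:=c_{j'}h^{j'}/(c_jh^j)$ satisfies $1/d\le|w|\le1$. Applying (T) to the inequalities between $w$ and rational numbers shows that $w(a_i)$ and $w(b_i)$ converge to the same nonzero limit. As $c_{j'}/c_j$ is stable, we get $(h(b_i)/h(a_i))^{j'-j}\to1$. The ratio is eventually positive by (T), and so it tends to $1$.

{\it Step 2: all elements of $\mathcal F(\lambda)$ are stable for every $\lambda\in\mathcal K$.} We use induction on the degree $d$ of $\lambda$ over $\mathcal F$. The case $d=1$ is known. Let $d\ge2$, let $A\in\mathcal F[Y]$ be the minimal polynomial of $\lambda$, and let $h=B(\lambda)$, where $0\ne B\in\mathcal F[Y]$ and $\deg B<d$. Consider the finite set consisting of $0$ and the roots in $\mathcal K$ of the nonzero polynomials among $A',A'',B,B'$. Its elements have degree less than $d$. Let $\mu$ be one nearest to $\lambda$, and put $z:=\lambda-\mu\ne0$. Expand
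$$
A(\mu+Y)=\sum_jc_jY^j,\qquad B(\mu+Y)=\sum_je_jY^j.
$$
The coefficients lie in $\mathcal F(\mu)$ and are stable by induction.

Let $R$ be $A'$ or $B$, and evaluate everything at $a_i$ with $i$ large. By (T), the real roots of an evaluated nonzero polynomial are the values of its roots in $\mathcal K$. Hence $R$ has no zero in $(\lambda-|z|,\lambda+|z|)$, and $R'$ either has no zero there or vanishes identically. So $|R|$ is monotone on this interval, and the polynomial $s\mapsto R(\mu+sz)$ is bounded in absolute value by $|R(\lambda)|$ on $[0,1]$ or on $[1,2]$. By equivalence of norms on polynomials of degree less than $d$, its coefficients are bounded by $C|R(\lambda)|$. Using also $c_0=-\sum_{j\ge1}c_jz^j$, we obtain
\begin{equation}\label{nocancel}
\sum_j|c_jz^j|\le C|zA'(\lambda)|,\qquad\sum_j|e_jz^j|\le C|h|.
\end{equation}

Let $\gamma_{ij}$ be the value of $c_jz^j/(zA'(\lambda))$ at $a_i$. These numbers are bounded by \eqref{nocancel}, and they satisfy $\sum_j\gamma_{ij}=0$ and $\sum_jj\gamma_{ij}=1$. Put $\tau_i:=z(b_i)/z(a_i)$, which tends to $1$ by Step~1. The identity $\sum_jc_jz^j=0$ at $b_i$ and the stability of the $c_j$ give
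$$
0=\sum_j\gamma_{ij}\tau_i^j+O(\delta_i)=(\tau_i-1)\big(1+o(1)\big)+O(\delta_i).
$$
Thus $z$ is stable. So is each term of the sum $h=\sum_je_jz^j$, and the second inequality in \eqref{nocancel} shows that $h$ is stable.
\end{proof}

Continuity enters through the second lemma. Call a continuous semialgebraic function $g\colon\R^n\to\R$ {\it elementary} if there is a polynomial $Q\ge0$ such that $g=0$ on $\{Q=0\}$ and $g$ is $C^2$ on $\{Q>0\}$.

\begin{lemma}\label{decomp}
Every continuous semialgebraic function on $\R^n$ is a finite sum of elementary functions.
\end{lemma}
\begin{proof}
We prove the following by induction on the dimension of a real algebraic set $X\subset\R^n$: every continuous semialgebraic $f\colon X\to\R$ agrees on $X$ with a finite sum of elementary functions that are $C^2$ outside $X$. The lemma is the case $X=\R^n$, and the case $X=\emptyset$ is trivial.

By (F2), there is an algebraic set $Z\subset X$ of smaller dimension, possibly empty, such that $X\setminus Z$ is a $C^3$ submanifold on which $f$ is $C^2$. Subtract from $f$ the sum provided by the induction hypothesis for $f|_Z$. That sum is $C^2$ outside $Z$, so we may assume in addition that $f=0$ on $Z$.

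Write $X=\{E=0\}$ and $Z=\{Q=0\}$ with polynomials $E,Q\ge0$. Let $U$ be the set of points near which the metric projection $\Pi$ onto $X$ is single-valued, is $C^2$, and takes values in $X\setminus Z$. This set is open and semialgebraic, misses $Z$, and contains $X\setminus Z$ by the tubular neighborhood theorem. On the closed set $\R^n\setminus U$, the equality $E=0$ therefore implies $Q=0$. By (F3), $Q^L\le HE$ there for some $L$ and a positive polynomial $H$. Define
$$
g(x):=\max\Big\{0,\,1-\frac{2H(x)E(x)}{Q(x)^L}\Big\}^3f\big(\Pi(x)\big)\ \mbox{ for }x\in U,\qquad g(x):=0\ \mbox{ for }x\notin U.
$$
This semialgebraic function agrees with $f$ on $X$. It is $C^2$ on $U$ and vanishes near each point outside $U\cup Z$, so it is $C^2$ outside $Z$. If $x\in U$ tends to a point of $Z$, then so does $\Pi(x)$, and $|g(x)|\le|f(\Pi(x))|\to0$. Hence $g$ is elementary.
\end{proof}

Radicals control the relative change of a polynomial only where that polynomial is not too small. In the next proof we reach such places by a polynomial shift, which changes an elementary function only by a Lipschitz one.

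\begin{theorem}\label{single}
Let $\Omega\subset\R^n$ be a compact semialgebraic set, and let $f\colon\Omega\to\R^m$ be continuous and semialgebraic. Then there are a radical mapping $\Phi\colon\R^n\to\R^l$ and $\kappa\ge0$ such that
\begin{equation}\label{est}
\|f(a)-f(b)\|\le\kappa\|\Phi(a)-\Phi(b)\|\;\mbox{ for all }\;a,b\in\Omega.
\end{equation}
Consequently, $f=F\circ\Phi$ on $\Omega$ for a Lipschitz semialgebraic mapping $F\colon\R^l\to\R^m$.
\end{theorem}
\begin{proof}
By scaling, (F4), Lemma~\ref{decomp}, and \eqref{merge}, it suffices to prove \eqref{est} for an elementary function $g$ and $\Omega=\B$. Let $Q$ be the polynomial associated with $g$, and let $P_1,\ldots,P_r$ be given by Lemma~\ref{relative} for $g$. After multiplication by positive constants, $Q$, $\|\nabla Q\|$, and all $|P_j|$ are at most $1$ on $2\B$. By (F3), there is $L\in\N$ such that on $2\B$
\begin{equation}\label{loj}
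|g|\le CQ^{1/L},\qquad\|\nabla g\|+\|\nabla^2g\|\le CQ^{-L}\ \mbox{ where }Q>0.
\end{equation}
Let $e$ be the degree of $P:=P_1\cdots P_r$. Fix a finite set $\Sigma\subset\frac12\B$ on which no nonzero polynomial of degree at most $e$ vanishes identically, and put
$$
T_w(x):=x+Q(x)^{L+1}w,\qquad w\in\Sigma.
$$
Choose an odd $q\ge L(L+1)e$. Let $\Phi$ be the radical mapping of order $q$ formed from the coordinate functions and all the polynomials $P_j\circ T_w$.

{\it Step 1: each $h_w:=g-g\circ T_w$ is Lipschitz on $\B$.} Let $x\in\B$ and $Q(x)>0$. On the segment $[x,T_w(x)]$ we have $Q(x)/2\le Q\le2Q(x)$. Hence \eqref{loj} shows that
$$
\nabla h_w(x)=\nabla g(x)-\nabla g(T_w(x))-(L+1)Q(x)^L\la\nabla g(T_w(x)),w\ra\nabla Q(x)
$$
is bounded independently of $x$. The function $h_w$ is continuous and vanishes where $Q$ does. On any segment in $\B$, the polynomial $Q$ vanishes either identically or at finitely many points. The claim follows.

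{\it Step 2: for each $a\in\B$ there is $w\in\Sigma$ with}
\begin{equation}\label{lower}
|P_j(T_w(a))|^{1/q}\ge cQ(a)^{1/L},\qquad j=1,\ldots,r.
\end{equation}
The homogeneous part of degree $e$ of the polynomial $w\mapsto P(T_w(a))$ is $Q(a)^{(L+1)e}$ times that of $P$. The maximum of the absolute value over $\Sigma$ is a norm on polynomials of degree at most $e$. So $|P(T_w(a))|\ge cQ(a)^{(L+1)e}$ for some $w\in\Sigma$. Since $|P_j|\ge|P|$ on $2\B$ and $Q(a)\le1$, the choice of $q$ gives \eqref{lower}.

{\it Step 3: the estimate.} Take $a,b\in\B$, labeled so that $Q(b)\le Q(a)$, and put
$$
\rho:=Q(a)^{1/L},\qquad\Delta:=\|\Phi(a)-\Phi(b)\|.
$$
By \eqref{loj}, $|g(a)-g(b)|\le C\rho$. This suffices when $\Delta\ge\ve\rho$, where $\ve>0$ is a constant fixed below. Suppose that $\Delta<\ve\rho$, and take $w$ from Step~2. By \eqref{lower},
$$
\Big|\frac{P_j(T_w(b))^{1/q}}{P_j(T_w(a))^{1/q}}-1\Big|\le\frac{\Delta}{c\rho}.
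$$
For $\ve\le c$, taking $q$th powers gives $|P_j(T_w(b))-P_j(T_w(a))|\le\delta|P_j(T_w(a))|$ with $\delta:=2^q\Delta/(c\rho)$. Fix $\ve$ so small that Lemma~\ref{relative} applies to this $\delta$. Since $Q(T_w(a))\le2Q(a)$, that lemma and \eqref{loj} yield
$$
|g(T_w(b))-g(T_w(a))|\le C\frac\Delta\rho\,|g(T_w(a))|\le C\Delta.
$$
By Step~1, also $|h_w(b)-h_w(a)|\le C\|b-a\|\le C\Delta$. Adding the two inequalities proves \eqref{est}.

For the last assertion, define $F$ componentwise by $F_i(z):=\min_{a\in\Omega}\{f_i(a)+\kappa\|z-\Phi(a)\|\}$.
\end{proof}

A single-valued mapping with compact graph is continuous. So Theorem~\ref{single} applies to every semialgebraic optimization problem or variational inequality whose solution mapping has compact graph and one solution for each parameter in $\Omega$. No constraint qualification or second-order condition is involved.

\begin{remark}
{\rm Let $\Omega$ be also convex, and let $\ell$ be a Lipschitz constant of $F$. Since $F$ is Lipschitz, the qualification condition in the chain rule of \cite[Theorem~5.4]{MWY} holds for $F\circ\Phi$. In the notation of that paper, we get
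$$
D^{c*}_\Omega f(x)(y^*)\subset\bigcup\big\{D^{c*}_\Omega\Phi(x)(z^*)\;\big|\;\|z^*\|\le\ell\|y^*\|\big\},\qquad x\in\Omega.
$$
Thus every violation of the criterion $D^{c*}_\Omega f(x)(0)=\{0\}$ is accounted for by the radicals.}
\end{remark}

\section{Characterizations of the Relative Lipschitz-like Property in Radicals}\label{sec:multi}

For multifunctions, continuity is not enough; see Example~\ref{hole}. The missing condition involves the {\it extended normal cone} to moving sets (cf.\ \cite[Section~5.3]{Mor}). For $(x,y)\in\gph S|_\Omega$, let $N^+_\Omega(y;S(x))$ be the set of limits of vectors $y_k^*\in\widehat N(y_k;S(x_k))$ with $(x_k,y_k)\to(x,y)$ in $\gph S|_\Omega$.

\begin{definition}\label{def:iso}
Let $(\ox,\oy)\in\gph S|_\Omega$.

{\bf(i)} $S$ is {\sc inner semicontinuous relative to} $\Omega$ around $(\ox,\oy)$ if, for all $(x,y)\in\gph S|_\Omega$ near $(\ox,\oy)$, we have $d(y;S(x'))\to0$ as $x'\to x$ in $\Omega$.

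{\bf(ii)} A semialgebraic set in $\R^m\times\R^m$ is {\sc isotropic} if $\la y^*(s),\dot y(s)\ra=0$ along every $C^1$ semialgebraic arc $(y(s),y^*(s))$ in it, defined on an open interval.

{\bf(iii)} $S$ is {\sc isotropic relative to} $\Omega$ around $(\ox,\oy)$ if there are open balls $V$ around $\ox$ and $W$ around $\oy$ such that $\{(y,y^*)\mid y\in S(x)\cap W,\ y^*\in N^+_\Omega(y;S(x))\}$ is isotropic for each $x\in\Omega\cap V$.
\end{definition}

In (i), unlike in \cite[Definition~5.2]{MWY}, the points $x'$ are not restricted to the domain of $S$. Condition (iii) is tested at one parameter value at a time. It is a real counterpart of the requirement, closely tied to Thom's $a_f$ condition, that limits of conormal spaces to fibers be Lagrangian; see \cite{HMS}.

The next lemma bounds normal velocities by finitely many continuous functions of the parameter. Its use of nearly extremal selections is inspired by \cite{Kur98,DD}, and its first step is a Sard-type statement in the spirit of \cite{Ioffe}.

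\begin{lemma}\label{control}
Let $\Lambda\subset\R^n\times\R^m\times\R^m$ be a compact semialgebraic set whose fibers over all $x\in\R^n$ are isotropic. Then there is a continuous semialgebraic mapping $G$ from $\R^n$ to a Euclidean space such that every semialgebraic curve $(x(t),y(t),y^*(t))$ in $\Lambda$, continuous or not, satisfies
\begin{equation}\label{ctrl}
|\la y^*(t),\dot y(t)\ra|\le\Big\|\frac d{dt}G(x(t))\Big\|\;\mbox{ for all but finitely many }\;t.
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi(x,y,y^*):=x$, and let $\theta$ be the differential form $\la y^*,dy\ra$. We use induction on $d:=\dim\pi(\Lambda)$. If $d\le0$, then $x(t)$ is piecewise constant and $G=0$ works. Let $d\ge1$.

Take a cylindrical $C^1$ cell decomposition of $\Lambda$, and let $M$ be a $d$-dimensional cell of $\pi(\Lambda)$. On each cell $\Gamma$ of $\Lambda$ over $M$, the projection $\pi\colon\Gamma\to M$ is a submersion, and $\theta$ vanishes on the tangent spaces to its fibers by isotropy. So for $\zeta\in\Gamma$ there is a unique vector $\xi(\zeta)$ tangent to $M$ at $\pi(\zeta)$ such that $\theta=\la\xi(\zeta),dx\ra$ on the tangent space to $\Gamma$ at $\zeta$. The mapping $\xi$ is semialgebraic. Put
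$$
\Xi(x):=\{\xi(\zeta)\mid\zeta\in\Lambda,\ \pi(\zeta)=x\},\qquad x\in M.
$$
Let $\sigma(x)=(x,y(x),y^*(x))$ be any semialgebraic section of $\Lambda$ over an open subset of $M$. Outside a set of dimension less than $d$, it is $C^1$ and locally takes values in one cell, so that
\begin{equation}\label{section}
\la\xi(\sigma(x)),v\ra=\la y^*(x),Dy(x)v\ra\;\mbox{ for all $v$ tangent to $M$ at $x$}.
\end{equation}

{\it Step 1: $\Xi(x)$ is bounded outside a subset of $M$ of dimension less than $d$.} Otherwise $\Xi$ is unbounded at all points of a compact cube $K$ in a semialgebraic $C^1$ chart of $M$. By (F1), there is a semialgebraic family of sections $\sigma_s=(x,y_s,y_s^*)$ over $K$, $s\ge1$, with $\|\xi\circ\sigma_s\|\ge s$. By \eqref{section} and the boundedness of $\Lambda$, we have $\|Dy_s\|\ge cs$ almost everywhere on $K$. On the other hand, the components of $y_s$ are uniformly bounded. By (F2), each coordinate line splits into a bounded number of intervals on which they are monotone. Fubini's theorem then gives $\int_K\|Dy_s\|\le C$ for all $s$, a contradiction.

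{\it Step 2: reduction to finitely many sections.} If $\Xi(x)$ is bounded and different from $\{0\}$, choose in it a basis of its span whose determinant has at least half the supremal absolute value. By Cramer's rule, all elements of $\Xi(x)$ have coordinates in $[-2,2]$ in this basis. Allowing repetitions and using (F1), we obtain semialgebraic sections $\sigma_i=(x,y_i,y_i^*)$, $i=1,\ldots,d$, such that wherever $\Xi(x)$ is bounded,
$$
|\la\xi,v\ra|\le2\sum_i|\la\xi(\sigma_i(x)),v\ra|\;\mbox{ for all }\;\xi\in\Xi(x),\ v\in\R^n.
$$
Do this for every $d$-dimensional cell $M$. Let $Z\subset\pi(\Lambda)$ be a nonempty compact semialgebraic set of dimension less than $d$ that contains the lower-dimensional cells, the frontiers of all cells, and the exceptional sets in Step~1 and in \eqref{section} for the $\sigma_i$. Then the $\sigma_i$ are continuous on $\pi(\Lambda)\setminus Z$. A semialgebraic curve is piecewise $C^1$ and piecewise contained in one cell. Hence a curve in $\Lambda$ with $x(t)\notin Z$ satisfies
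\begin{equation}\label{finite}
|\la y^*(t),\dot y(t)\ra|\le2\sum_i\Big|\Big\la y_i^*(x(t)),\frac d{dt}y_i(x(t))\Big\ra\Big|
\end{equation}
for all but finitely many $t$.

{\it Step 3: control of the sections.} Put $\Lambda_Z:=\Lambda\cap\pi^{-1}(Z)$, and let $G_0$ be given for $\Lambda_Z$ by induction. Let $\mathcal R$ be a semialgebraic retraction of a neighborhood of $\Lambda_Z$ onto $\Lambda_Z$. By compactness, there is $\ve>0$ such that $\mathcal R$ is defined at all points of $\Lambda$ over the first of the compact sets
$$
A_1:=\{x\in\pi(\Lambda)\mid d(x;Z)\le\ve\},\qquad A_2:=\{x\in\pi(\Lambda)\mid d(x;Z)\ge\ve\}.
$$
On $A_2$, the mapping $y_i$ is continuous, and the $i$th term in \eqref{finite} is at most $C\|\frac d{dt}y_i(x(t))\|$. On $A_1\setminus Z$, write
$$
\mathcal R\circ\sigma_i=(\tilde x_i,\tilde y_i,\tilde y_i^*),\qquad u_i:=y_i-\tilde y_i,\qquad u_i^*:=y_i^*-\tilde y_i^*.
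$$
As $d(x;Z)\to0$, all cluster points of $\sigma_i(x)$ lie in $\Lambda_Z$, and so $\mathcal R(\sigma_i(x))-\sigma_i(x)\to0$. Since $y_i$ is bounded, the mapping
$$
G_i:=\big(u_i,\ u_i^*,\ \la u_i^*,y_i\ra,\ G_0\circ\tilde x_i\big)
$$
extends continuously to $A_1$, with the value $(0,0,0,G_0(x))$ at $x\in Z$. Along a semialgebraic curve $x(t)$ in $A_1\setminus Z$ we have, for all but finitely many $t$,
$$
\la y_i^*,\dot y_i\ra=\la\tilde y_i^*,\dot{\tilde y}_i\ra+\la\tilde y_i^*,\dot u_i\ra+\frac d{dt}\la u_i^*,y_i\ra-\la\dot u_i^*,y_i\ra.
$$
The curve $\mathcal R(\sigma_i(x(t)))$ lies in $\Lambda_Z$, so the first term on the right is bounded in absolute value by $\|\frac d{dt}G_0(\tilde x_i)\|$. Therefore $|\la y_i^*,\dot y_i\ra|\le C\|\frac d{dt}G_i(x(t))\|$.

Extend $G_i$ from $A_1$ and $y_i$ from $A_2$ to $\R^n$ by (F4). Let $G$ be a large multiple of the mapping formed by these extensions and $G_0$. Up to finitely many points, the domain of a semialgebraic curve in $\Lambda$ splits into finitely many intervals on each of which $x(t)$ stays in $Z$, in $A_1\setminus Z$, or in $A_2$. We have verified \eqref{ctrl} in each case.
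\end{proof}

We can now prove the main characterization.

\begin{theorem}\label{main}
Let $\Omega\subset\R^n$ and $\gph S|_\Omega\subset\R^n\times\R^m$ be closed semialgebraic sets, and let $(\ox,\oy)\in\gph S|_\Omega$. The following are equivalent:

{\bf(i)} $S$ is inner semicontinuous and isotropic relative to $\Omega$ around $(\ox,\oy)$.

{\bf(ii)} $S$ is Lipschitz-like in radicals relative to $\Omega$ around $(\ox,\oy)$.

{\bf(iii)} There are neighborhoods $V$ of $\ox$ and $W$ of $\oy$, $k\in\N$, and $p>1$ such that every $C^k$ path $x\colon[0,1]\to\Omega\cap V$ admits a nonnegative $\omega\in L^p(0,1)$, with norm bounded in terms of $\|x\|_{C^k}$, for which
\begin{equation}\label{AC}
S(x(t'))\cap W\subset S(x(t))+\Big|\int_t^{t'}\omega\Big|\,\B\;\mbox{ for all }\;t,t'\in[0,1].
\end{equation}

{\bf(iv)} There are neighborhoods $V$ of $\ox$ and $W$ of $\oy$ such that every $C^\infty$ path $x\colon[0,1]\to\Omega\cap V$ satisfies \eqref{AC} with some nonnegative $\omega\in L^1(0,1)$.
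\end{theorem}
\begin{proof}
(i)$\Longrightarrow$(ii). Choose $r>0$ such that both conditions in (i) hold on a neighborhood of $(\ox+r\B)\times(\oy+3r\B)$. By inner semicontinuity, there is $r'\in(0,r]$ with $d(\oy;S(x))\le r$ on $\Omega_0:=\Omega\cap(\ox+r'\B)$. Put $W:=\oy+r\B$. For $u\in W$ and $x\in\Omega_0$, we have $d(u;S(x))\le2r$, and the points of $S(x)$ nearest to $u$ lie in $\oy+3r\B$. Hence $d(u;S(\cdot))$ is continuous on $\Omega_0$, by the closedness of the graph and inner semicontinuity. Define a bounded pseudometric on $\Omega_0$ by
$$
D(a,b):=\sup_{u\in W}\big|d(u;S(a))-d(u;S(b))\big|.
$$
Then $S(a)\cap W\subset S(b)+D(a,b)\B$. By Theorem~\ref{single}, it suffices to find a continuous semialgebraic $G$ with
\begin{equation}\label{DG}
D(a,b)\le C\|G(a)-G(b)\|
\end{equation}
for all $a,b\in\Omega_0$.

Apply Lemma~\ref{control} to the compact semialgebraic set
$$
\Lambda:=\big\{(x,y,y^*)\;\big|\;x\in\Omega_0,\ y\in S(x)\cap(\oy+3r\B),\ y^*\in N^+_\Omega(y;S(x))\cap\B\big\},
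$$
and append the coordinates of $x$ to the resulting $G$. Then $G$ is a homeomorphism onto its image. Let $x\colon[0,1]\to\Omega_0$ be continuous and semialgebraic, let $u\in W$, and put $\rho(t):=d(u;S(x(t)))$. Select semialgebraically a point $y(t)\in S(x(t))$ nearest to $u$. Where $\rho>0$, the unit vector $y^*:=(u-y)/\rho$ belongs to $\widehat N(y;S(x))$, and $\dot\rho=-\la y^*,\dot y\ra$ except at finitely many points. Since $\rho$ is continuous and semialgebraic, integrating \eqref{ctrl} gives
\begin{equation}\label{length}
D(x(0),x(1))\le\operatorname{length}(G\circ x).
\end{equation}

Decompose $G(\Omega_0)$ into submanifolds $\Gamma_j$ as in (F5). Locally, two points of $\Gamma_j$ are joined in $\Gamma_j$ by a semialgebraic arc of length at most twice their distance, obtained by lifting a segment from a tangent space. By \eqref{length}, estimate \eqref{DG} thus holds locally on $G^{-1}(\Gamma_j)$ with $C=2$. Subdividing the arcs from (F5) gives \eqref{DG} on all of $G^{-1}(\Gamma_j)$. It extends to the closure of this set by the continuity of each $d(u;S(\cdot))$.

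It remains to glue finitely many compact pieces, which we do in the manner of \cite{BM}. Suppose that \eqref{DG} holds on each of two compact semialgebraic sets $A,B\subset\Omega_0$. If they are disjoint, it holds on $A\cup B$, because $D$ is bounded and $G$ is injective. Otherwise put $\psi(x):=d(G(x);G(A\cap B))$ on $A$ and $\psi(x):=-d(G(x);G(A\cap B))$ on $B$. This function is continuous and semialgebraic. Given $a\in A$ and $b\in B$, take $z\in A\cap B$ with $\|G(a)-G(z)\|=\psi(a)$. Then
$$
D(a,b)\le D(a,z)+D(z,b)\le C\big(2\psi(a)+\|G(a)-G(b)\|\big),
$$
and $\psi(a)\le|\psi(a)-\psi(b)|$. So \eqref{DG} holds on $A\cup B$ once an extension of $\psi$ is appended to $G$. Repeating this finitely many times proves (ii).

(ii)$\Longrightarrow$(iii)$\Longrightarrow$(iv). By \eqref{merge}, we may assume that $V$ is bounded and that $\Phi$ has order $q\ge3$. Take $k:=q$, any $p\in(1,q/(q-1))$, and $\omega:=\kappa\|(\Phi\circ x)'\|$. Proposition~\ref{GG}, applied to each $P_j\circ x$, gives (iii). Statement (iv) follows at once.

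(iv)$\Longrightarrow$(i). We may take $V$ and $W$ to be open balls. Suppose that inner semicontinuity fails at $(x_0,y_0)\in\gph S|_\Omega\cap(V\times W)$. Then $x_0$ lies in the closure of $\{x\in\Omega\cap V\mid d(y_0;S(x))\ge\ve\}$ for some $\ve>0$. The analytic path from (F6) violates \eqref{AC} for $t'=0$ and small $t>0$.

Suppose next that isotropy fails over some $x_0\in\Omega\cap V$. Then there is a bounded $C^1$ semialgebraic arc $(y_0(s),y_0^*(s))$, $s\in J_0$, with
$$
y_0(s)\in S(x_0)\cap W,\qquad y_0^*(s)\in N^+_\Omega(y_0(s);S(x_0)),\qquad\la y_0^*(s),\dot y_0(s)\ra\ne0.
$$
By (F1), select a semialgebraic mapping $(x,y,y^*)(s,r)$, $0<r<1$, within distance $r$ of $(x_0,y_0(s),y_0^*(s))$, such that $(x,y)\in\gph S|_\Omega$ and $y^*\in\widehat N(y;S(x))$. By (F6), after replacing $r$ by $r^\nu$ we may assume that this mapping is analytic on $J\times[0,r_0]$, where $J=[s_0-s_1,s_0+s_1]$ and $s_1>0$. At $r=0$ it equals $(x_0,y_0(s),y_0^*(s))$. Decreasing $r_0$, we have $(x,y)\in V\times W$ and $|\la y^*,\partial_sy\ra|\ge c$ on this rectangle. Substitute
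$$
s(t):=s_0+s_1\sin(1/t),\qquad r(t):=r_0e^{-1/t},\qquad0<t\le1,
$$
and denote the resulting curve by $(x(t),y(t),y^*(t))$. Since $x(s,r)-x_0$ is $r$ times an analytic mapping, setting $x(0):=x_0$ makes $x(t)$ a $C^\infty$ path in $\Omega\cap V$.

Let $\omega$ be given by (iv), and let $t\in(0,1)$ be a Lebesgue point of $\omega$. By \eqref{AC}, there are $y_h\in S(x(t))$ with $\|y_h-y(t+h)\|\le\omega(t)|h|+o(|h|)$. In particular $y_h-y(t)=O(|h|)$, and so $\la y^*(t),y_h-y(t)\ra\le o(|h|)$. Letting $h\to0$ from both sides yields $|\la y^*(t),\dot y(t)\ra|\le\|y^*(t)\|\omega(t)$. Therefore
$$
c|\dot s(t)|\le C\big(\omega(t)+\dot r(t)\big)\;\mbox{ for almost all }\;t\in(0,1).
$$
The right side is integrable and the left side is not. This contradiction proves (i).
\end{proof}

In two cases that are central to optimization, isotropy need not be checked.

\begin{corollary}\label{convex}
Let $\Omega$ and $\gph S|_\Omega$ be closed and semialgebraic. Suppose that the values of $S$ on $\Omega$ are all convex or all finite.

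{\bf(i)} The properties in Theorem~{\rm\ref{main}} hold if and only if $S$ is inner semicontinuous relative to $\Omega$ around $(\ox,\oy)$.

{\bf(ii)} If $\Omega$ is compact and $S$ is Hausdorff continuous on $\Omega$ with nonempty compact values, then there are a radical mapping $\Phi$ of order $q\ge3$ and $\kappa\ge0$ with
$$
S(x')\subset S(x)+\kappa\|\Phi(x')-\Phi(x)\|\B\;\mbox{ for all }\;x,x'\in\Omega.
$$

{\bf(iii)} If in {\rm(ii)} the values are convex, then for every $C^q$ path $x\colon[0,1]\to\Omega$ and every $y_0\in S(x(0))$ the sweeping process $-\dot y(t)\in\widehat N(y(t);S(x(t)))$, $y(0)=y_0$, has a unique absolutely continuous solution. It belongs to $W^{1,p}$ for $1\le p<q/(q-1)$.
\end{corollary}
\begin{proof}
(i) If $S(x)$ is finite, every $C^1$ arc $y(s)$ in it is constant. Let the values be convex, let $S$ be inner semicontinuous around $(\ox,\oy)$, and take $y^*\in N^+_\Omega(y;S(x))$ with $(x,y)$ near $(\ox,\oy)$. Choose sequences $x_k,y_k,y_k^*$ defining $y^*$. Each $y'\in S(x)$ near $y$ is a limit of points $y_k'\in S(x_k)$, and $\la y_k^*,y_k'-y_k\ra\le0$ by convexity. Hence $y^*\in\widehat N(y;S(x))$. Regular normals are orthogonal to the velocities of two-sided arcs in $S(x)$, so $S$ is isotropic.

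(ii) Cover the compact graph by finitely many open sets $V\times W$ from Definition~\ref{def:rad}, and merge the radical mappings. This gives the inclusion when $\|x'-x\|$ is less than a Lebesgue number of the cover. For the other pairs it follows from \eqref{merge} and the boundedness of the graph.

(iii) By (ii) and Proposition~\ref{GG}, $S\circ x$ is absolutely continuous in the Hausdorff metric, with speed at most $\omega=\kappa\|(\Phi\circ x)'\|\in L^p$. For such a moving closed convex set, Moreau's theorem \cite{Moreau} gives a unique absolutely continuous solution, and $\|\dot y\|\le\omega$ almost everywhere.
\end{proof}

The corollary covers, for example, continuous feasible set mappings of semidefinite systems at parameters where the Slater condition fails. For general values, isotropy cannot be dropped even when $\Omega$ is convex.

\begin{example}\label{hole}
{\rm Let $\Omega:=\B\subset\R^2$ and
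$$
S(x):=\big\{y\in\R^2\;\big|\;\|y\|=1,\ \la x,y\ra\le\|x\|(1-\|x\|^2)\big\}.
$$
Then $S(0)$ is the unit circle. For $x\ne0$, the set $S(x)$ is the circle with an open arc around $x/\|x\|$ removed, and the length of this arc tends to zero with $x$. So $S$ is semialgebraic and Hausdorff continuous. At one endpoint of the gap, the counterclockwise unit tangent to the circle is a regular normal to $S(x)$. Letting $x\to0$ along rays shows that this tangent belongs to $N^+_\Omega(y;S(0))$ at every point $y$ of the circle. Thus isotropy fails, and so do all the properties in Theorem~\ref{main} around each point $(0,y)$ of the graph. Geometrically, the gap travels an infinite distance when $x$ spirals smoothly into the origin.}
\end{example}

\section{Sharp Sobolev Regularity of Compositions}\label{sec:sob}

The exponent $p$ obtained so far depends on the order of the radicals, which our proof does not optimize. For single-valued mappings this loss can be removed. We first show that composition is H\"older continuous in $W^{1,1}$.

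\begin{lemma}\label{W11}
Let $f\colon\R^n\to\R$ be continuous and semialgebraic, and let $B$ be a closed ball. There are $q\in\N$ and $\beta>0$ with the following property. For each $M>0$ there is $C$ such that, for all paths $x,\tilde x\colon[0,1]\to B$ of $C^q$ norm at most $M$, the functions $f\circ x$ and $f\circ\tilde x$ are absolutely continuous and
$$
\|(f\circ x)'-(f\circ\tilde x)'\|_{L^1}\le C\|x-\tilde x\|_{C^1}^\beta.
$$
\end{lemma}
\begin{proof}
By Lemma~\ref{decomp}, we may assume that $f$ is elementary. Normalize its polynomial so that $Q\le1$ and $\|\nabla Q\|\le1$ on $B$, and choose $L$ such that \eqref{loj} holds for $f$ on $B$. Put $\varphi:=Q^{1/(2L)}$, and let $h:=f/\varphi$ where $Q>0$ and $h:=0$ elsewhere. Then $f=\varphi h$ and $|h|\le C\varphi$ on $B$, so $h$ is continuous there.

By Theorem~\ref{single} and Proposition~\ref{GG}, there is $q\ge3$ such that $\varphi\circ x$ and $h\circ x$ are absolutely continuous and bounded in $W^{1,1}$ in terms of $M$. The same is then true of $f\circ x$, and
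$$
|(f\circ x)'|\le C\,(\varphi\circ x)\big(|(h\circ x)'|+|(\varphi\circ x)'|\big)
$$
almost everywhere. These statements also hold for $\tilde x$. We may thus assume that $\delta:=\|x-\tilde x\|_{C^1}$ lies in $(0,1]$. Put $\eta:=\delta^{1/(2L)}\ge\delta$.

On the set where $Q(x(t))\le2\eta$, we have $Q(\tilde x(t))\le3\eta$. The integrals of $|(f\circ x)'|$ and $|(f\circ\tilde x)'|$ over this set are therefore at most $C\eta^{1/(2L)}$. At any other $t$, we have $Q\ge\eta$ on the segment $[x(t),\tilde x(t)]$. By \eqref{loj}, the two derivatives then differ by at most $C\eta^{-L}\delta=C\delta^{1/2}$. The lemma follows with $\beta:=1/(4L^2)$.
\end{proof}

We combine this lemma with piecewise Taylor approximation, a device used by Yomdin \cite{Yom} to carry semialgebraic bounds over to smooth mappings.

\begin{theorem}\label{sobolev}
Let $\Omega\subset\R^n$ be a compact semialgebraic set, let $f\colon\Omega\to\R^m$ be semialgebraic and H\"older continuous with exponent $\alpha\in(0,1)$, and let $1\le p<1/(1-\alpha)$. Then there are $k\in\N$ and $\gamma>0$ with the following property. For all $d\in\N$ and $M>0$ there is $C$ such that any mappings $x,\tilde x\colon[0,1]^d\to\Omega$ of $C^k$ norm at most $M$ satisfy
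$$
\|f\circ x\|_{W^{1,p}}\le C\quad\mbox{and}\quad\|f\circ x-f\circ\tilde x\|_{W^{1,p}}\le C\|x-\tilde x\|_{C^1}^\gamma.
$$
\end{theorem}
\begin{proof}
We may assume that $m=1$ and, after decreasing $\alpha$ slightly, that $\alpha$ is rational. The formula $\min_{a\in\Omega}\{f(a)+C\|\cdot-a\|^\alpha\}$ extends $f$ to an $\alpha$-H\"older semialgebraic function on $\R^n$. Take $q$ and $\beta$ from Lemma~\ref{W11} for a ball $B\supset\Omega+\B$. Fix
$$
p<p_1<p_2<p_*:=\frac1{1-\alpha},\qquad\ve:=p_*-p_2,
$$
and choose $k\ge\max\{q,2\}$ with $\ve(k\beta-1)\ge p_2$.

Let first $d=1$. Given $\lambda\ge1$, divide $[0,1]$ into $K:=\lceil K_0\lambda^\ve\rceil$ equal intervals $I$, where $K_0\ge1$ is a constant. Let $x_I$ be the Taylor polynomial of $x$ of degree $k-1$ at the left endpoint of $I$. After $I$ is rescaled to $[0,1]$, the paths $x$ and $x_I$ are bounded in $C^q$ in terms of $M$ and differ by at most $CK^{-k}$ in $C^1$. Choosing $K_0$ large in terms of $M$ ensures that $x_I(I)\subset B$. The $L^1$ norm of a derivative is invariant under rescaling, so Lemma~\ref{W11} gives
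\begin{equation}\label{taylor}
\sum_I\int_I|(f\circ x)'-(f\circ x_I)'|\le CK^{1-k\beta}\le C\lambda^{-p_2}.
\end{equation}

The functions $f\circ x_I$ belong to one semialgebraic family, parametrized by the coefficients of $x_I$. By (F2), the set $\{t\in I\mid|(f\circ x_I)'(t)|>\lambda\}$ is, up to finitely many points, a union of at most $C$ intervals on which the derivative is continuous and of constant sign. Since $x_I$ is Lipschitz on $I$ with a constant depending only on $M$ and $k$, the length $\ell$ of such an interval satisfies $\lambda\ell\le C\ell^\alpha$. Thus $\ell\le C\lambda^{-p_*}$. Together with \eqref{taylor} and Chebyshev's inequality, this yields
$$
\operatorname{meas}\big\{t\;\big|\;|(f\circ x)'(t)|>2\lambda\big\}\le CK\lambda^{-p_*}+C\lambda^{-p_2}\le C\lambda^{-p_2}\;\mbox{ for all }\;\lambda\ge1.
$$
Hence $\|(f\circ x)'\|_{L^{p_1}}\le C$, and likewise for $\tilde x$. Interpolating between this bound and Lemma~\ref{W11} gives
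$$
\|(f\circ x)'-(f\circ\tilde x)'\|_{L^p}\le C\|x-\tilde x\|_{C^1}^{\beta\vartheta},\quad\mbox{where }\ \frac1p=\vartheta+\frac{1-\vartheta}{p_1}.
$$
Since also $|f\circ x-f\circ\tilde x|\le C\|x-\tilde x\|_{C^1}^\alpha$, both estimates hold with $\gamma:=\min\{\alpha,\beta\vartheta\}>0$.

For $d>1$, apply the case $d=1$ on each segment of the cube parallel to a coordinate axis. The continuous functions $f\circ x$ and $f\circ\tilde x$ are absolutely continuous on all these segments, with uniform estimates. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
{\rm The range of $p$ cannot be enlarged in general: for rational $\alpha$, the function $t^\alpha$ on $[0,1]$ is semialgebraic and $\alpha$-H\"older, but it is not in $W^{1,p}$ for $p=1/(1-\alpha)$. Moreover, suppose that the first estimate of Theorem~\ref{sobolev} holds for a given $f$ and some $p>1$. Applying it to affine paths and using H\"older's inequality shows that $f$ is locally $(1-1/p)$-H\"older in the interior of $\Omega$.

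As an illustration, the ordered real parts and the ordered imaginary parts of the roots of a monic complex polynomial of degree $\nu\ge2$ are semialgebraic and locally $1/\nu$-H\"older in the coefficients. For them Theorem~\ref{sobolev} gives the range $p<\nu/(\nu-1)$ of \cite{PR18}. That paper needs only $C^{\nu-1,1}$ coefficients, which our argument does not recover.}
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

For semialgebraic mappings with closed graphs and with convex or finite values, inner semicontinuity relative to a closed semialgebraic set already implies Lipschitzian stability once the parameter is measured in radicals. For general values, isotropy of the extended normal cone is the exact additional requirement. In both cases we obtain Sobolev regularity along smooth perturbations within the constraint set, including those that meet the boundary of feasibility infinitely often.

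The results are finite-dimensional, and they do not extend to all o-minimal structures. The function $f(x)=1/|\log x|$ on $[0,1/2]$, with $f(0)=0$, is continuous and definable in the real exponential field. Yet it has infinite variation along the $C^\infty$ path $x(t)=\frac12e^{-1/t}\sin^2(1/t)$. We do not know whether Theorem~\ref{sobolev} holds for subanalytic mappings. Also, the proof of Lemma~\ref{relative} is by contradiction and provides no bounds. It remains open to estimate the order and the degrees in \eqref{rad} in terms of the data, and to find the least $k$ in Theorem~\ref{sobolev}.

\end{document}
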